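\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rel}{\mathsf{rel}}
\newcommand{\best}{\mathsf{best}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\bx}{\mathsf{box}}
\newcommand{\seg}{\mathsf{seg}}
\newcommand{\code}{\mathsf{code}}
\newcommand{\ctx}{\mathsf{ctx}}
\newcommand{\Ans}{\mathsf{Ans}}
\newcommand{\Walk}{\mathsf{Walk}}
\newcommand{\DD}{\mathcal{D}}

\title{Ranked Enumeration for MSO on Dynamic Trees,\\
with Set Variables and Nondeterministic Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

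\begin{document}
\maketitle

\begin{abstract}
Amarilli, Bourhis, Capelli and Monet showed how to list the answers to a fixed
MSO query with free first-order variables on a static tree, sorted by a
subset-monotone ranking function, with linear preprocessing and with delay
logarithmic in the number $K$ of earlier answers. They left open the cases of
updates, of free set variables, and of combined complexity.

We handle these three cases together, counting one step for each combination or
comparison of partial answers under the ranking function. The query is a
nondeterministic tree automaton with set variables, and all bounds are
polynomial in its size. Preprocessing is linear in the tree. Relabelings,
reweightings, cuts and links take logarithmic worst-case time. An answer $S$ is
produced with delay $O(1+|S|+\log(K+1))$. The update time and the logarithmic
term are optimal for comparison-based algorithms with linear preprocessing. For
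word-sized integer scores, this term becomes doubly logarithmic. For a fixed
query with free first-order variables, a static tree, and polynomially bounded
integer scores, we obtain linear preprocessing and constant delay.
\end{abstract}

\section{Introduction}

A query can have far more answers than a user will ever read. An
\emph{enumeration algorithm} therefore builds an index in a
\emph{preprocessing} phase, and then produces the answers one at a time, with a
bound on the \emph{delay} before each of them.

For monadic second-order logic (MSO) on trees, the problem is well understood
when the order of the answers does not matter. Linear preprocessing suffices for
a delay linear in each answer, even with free set variables~\cite{bagan}. These
bounds are compatible with logarithmic-time updates of the tree, and with a
polynomial dependency on a query given as a nondeterministic
automaton~\cite{abmn,kmn}.

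In \emph{ranked enumeration}, the best answers must come first. Amarilli,
Bourhis, Capelli and Monet~\cite{abcm} solve this problem on trees for all
\emph{subset-monotone} ranking functions, with linear preprocessing and delay
$O(\log(K+1))$ after $K$ answers. Their theorem assumes that the tree and the
ranking function never change, that the free variables are first-order, and that
the query is fixed. Their conclusion asks whether each of these assumptions can
be lifted.

Other results lift some of them, with larger delays or for other orders. For
sums of weights and a fixed query with set variables, Eppstein and
Kurz~\cite{ek} find the $k$ best solutions on an $n$-vertex graph of bounded
treewidth, in implicit form, in time $O(n+k\log n)$. They rely on a structure
that supports weight changes in logarithmic time. On static words, Bourhis et
al.~\cite{bgjr} enumerate by MSO cost functions with delay $O(|S|\log n)$ for an
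answer $S$. Gawrychowski, Manea and Schmid~\cite{gms} improve this to
$O(|S|+\log K)$, and to $O(|S|)$ with high probability. Both works need an
unambiguous transducer. For ambiguous weighted automata on words, Doleschal et
al.~\cite{dkmp} obtain a delay polynomial in the input. More recently,
Lohrey~\cite{lohrey} obtained constant delay for MSO-definable orders on
compressed words. Updates have also been studied for lexicographic orders, both
for MSO on words, with logarithmic time per answer~\cite{munoz}, and for
conjunctive queries~\cite{acd}.

\subparagraph*{Contributions.}
We lift the three assumptions of~\cite{abcm} at once, and keep a delay that does
not depend on the tree. Since answers can now be large, we must say how scores
are accessed. We count one step for combining two partial answers on disjoint
nodes, and one step for comparing the scores of two partial answers. This
includes the ranking functions of~\cite{abcm}, as well as sums, minima and
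maxima of weights over sets of any size. We also assume that a machine word can
address the memory in use, which grows with the output.

\begin{result}\label{res:main}
Let $A$ be a nondeterministic tree automaton with set variables. Consider a
forest of binary trees with $n$ nodes, and a subset-monotone ranking function
accessed as above. In time $\poly(|A|)\cdot n$, we can build an index that
supports relabelings, reweightings, cuts and links in worst-case time
$\poly(|A|)\cdot\log n$. At any moment, we can enumerate the answers of $A$ on
any tree of the forest, without duplicates and by nonincreasing score. The delay
for an answer $S$ that follows $K$ others is
\[
  \poly(|A|)\cdot\bigl(1+|S|+\log(K+1)\bigr).
\]
If scores are word-sized integers, then $\log(K+1)$ can be replaced by
$\log\log(K+4)$.
\end{result}

The main theorem of~\cite{abcm} is the case of a fixed query with first-order
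variables and no updates. Compared with unranked enumeration in~\cite{abmn},
ranking costs only the additive term $\log(K+1)$, up to polynomial factors in
the automaton. With linear preprocessing and comparisons only, neither this term
nor the update time can be improved (Proposition~\ref{prp:lower}).

For the queries considered in~\cite{abcm}, the same index shows that sorting is
the only reason for a nonconstant delay.

\begin{result}\label{res:fo}
In the setting of Result~\ref{res:main}, fix an MSO query with free first-order
variables. At any moment, we can compute $k$ best answers, unsorted, in time
$O(k)$. If scores are integers polynomially bounded in $n$, then for every fixed
$\varepsilon>0$ we can perform ranked enumeration with constant delay after a
start-up time of $O(n^\varepsilon)$. On a static tree with such scores, this
gives linear preprocessing and constant delay.
\end{result}

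All our algorithms are deterministic. Like~\cite{abcm}, we first work on
circuits. We use structured DNNFs whose gates are grouped in \emph{boxes}, as
in~\cite{abmn}, and whose boxes are arranged in levels. The circuits need not be
deterministic, and their assignments can have any size.

\begin{result}\label{res:circuit}
Let $C$ be a layered DNNF of width $m$, with a subset-monotone ranking function
accessed as above. There is an index for $C$ that supports ranked enumeration
with delay $\poly(m)\cdot(1+|S|+\log(K+1))$. It is computed bottom-up, one box
at a time, and computing it for one box on each of the first $h$ levels takes
total time $\poly(m)\cdot h$.
\end{result}

Our plan follows Eppstein's algorithm for the $k$ shortest
paths~\cite{eppstein}: we arrange the solutions in an implicit heap of bounded
degree. There are three obstacles. First, the linear-time construction of such
heaps in~\cite{eppstein} is offline, and ordinary persistent heaps are too slow
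for our update bound. We design a persistent heap whose insertion cost depends
only on the current level, and is constant on average over the levels. Second, a
nondeterministic circuit has many paths between two gates. We determinize the
reachability information, but only once every $2^{m^2}$ levels, so that the
exponential cost averages out. Third, an answer can have exponentially many
derivations. We branch on a description of the answer that does not depend on
its derivation, and obtain a heap in which each answer has at most $m$ nodes.

We borrow several other tools. Jumping between boxes with Boolean reachability
matrices comes from~\cite{abmn}, and our exits adapt the exit gates
of~\cite{abcm}. We partition the answers as in the Lawler--Murty
procedure~\cite{lawler,murty}; see~\cite{anyk} for its use with subset-monotone
functions. Result~\ref{res:fo} applies to our heap the scheme of~\cite{gms},
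which selects and sorts batches of doubling size.

\subparagraph*{Paper structure.}
Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:exits}
constructs the index, and Section~\ref{sec:enum} uses it to prove
Result~\ref{res:circuit}. Section~\ref{sec:mso} derives Results~\ref{res:main}
and~\ref{res:fo} and gives the lower bounds. Section~\ref{sec:conclusion} lists
open problems.

\section{Preliminaries}\label{sec:prelim}

Let $[m]=\{1,\ldots,m\}$. For $t\geq1$, let $\nu(t)$ be the largest $j$ such
that $2^j$ divides $t$. All matrices and matrix products are Boolean, and $I$ is
the identity matrix.

\subparagraph*{Assignments.}
We have a finite set $X$ of \emph{variables} and a finite set of \emph{nodes}.
An \emph{assignment} is a set $S$ of \emph{singletons} $\langle x:a\rangle$,
where $x$ is a variable and $a$ a node. It \emph{mentions} the nodes that occur
in its singletons. If $\mathcal A$ and $\mathcal B$ are families of assignments
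on disjoint sets of nodes, then
$\mathcal A\times\mathcal B=\{S\cup S'\mid S\in\mathcal A,\ S'\in\mathcal B\}$.

\subparagraph*{Ranking functions.}
Let $\DD$ be a nonempty family of assignments that is closed under subsets. A
\emph{ranking function} $w$ maps $\DD$ to a totally ordered set of
\emph{scores}.

\begin{definition}\label{def:monotone}
The function $w$ is \emph{subset-monotone} if $w(S)\leq w(S')$ implies
$w(S\cup U)\leq w(S'\cup U)$ whenever both unions are in $\DD$ and $U$ mentions
no node mentioned by $S$ or $S'$.
\end{definition}

We access $w$ through \emph{handles}, which are constant-size objects that stand
for members of $\DD$. Three operations have unit cost:
\begin{itemize}
\item obtaining a handle for $\emptyset$ or for a single singleton;
\item given handles $h,h'$ for assignments on disjoint nodes whose union is in
  $\DD$, obtaining a handle $h\otimes h'$ for that union;
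\item comparing the scores of two handles.
\end{itemize}
When we speak of \emph{integer scores}, we further assume that the score of a
handle can be read in constant time and fits in $O(1)$ words.

In~\cite{abcm}, the set $X$ is fixed and $\DD$ consists of the assignments with
at most one singleton per variable. The subset-monotonicity condition of that
paper implies Definition~\ref{def:monotone}, and an assignment can serve as its
own handle. For another example, give each singleton a weight in a totally
ordered commutative monoid whose operation is monotone, and let $w$ aggregate
these weights. Then $\DD$ can contain all assignments, and the score serves as
the handle. We need neither inverses nor cancellation.

For $\mathcal A\subseteq\DD$, we write $\best(\mathcal A)$ for a handle of some
member of maximum score. We set $\best(\emptyset)=\nil$, a special value that is
below all handles and absorbing for $\otimes$. We compute $\best$ of a union by
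taking a maximum. For products, we use the following analogue of a lemma
of~\cite{abcm}.

\begin{lemma}\label{lem:product}
Let $w$ be subset-monotone and let $\mathcal A\times\mathcal B\subseteq\DD$. If
$S^*$ has maximum score in $\mathcal A$ and $U^*$ has maximum score in
$\mathcal B$, then $S^*\cup U^*$ has maximum score in
$\mathcal A\times\mathcal B$.
\end{lemma}
\begin{proof}
For $S\in\mathcal A$ and $U\in\mathcal B$, we have
$w(S\cup U)\leq w(S^*\cup U)\leq w(S^*\cup U^*)$.
\end{proof}

\subparagraph*{Layered circuits.}
A \emph{layered DNNF of width $m$}, where $m\geq|X|$, is a rooted ordered tree
of \emph{boxes}. The leaves have \emph{level} $0$ and are associated with
distinct nodes. A box of level $t>0$ has one or two children, of level $t-1$.
Each box $v$ contains \emph{gates} $(v,q)$ for $q\in[m]$, and each gate defines
a possibly empty family of assignments $\rel(v,q)$:
\begin{itemize}
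\item A leaf lists at most $m$ distinct assignments that mention no node other
  than its own. Each of its gates specifies a subset of this list.
\item A unary box $v$ with child $v_1$ has $\rel(v,q)=\rel(v_1,q)$.
\item A binary box $v$ with children $v_1,v_2$ has a relation
  $\delta_v\subseteq[m]^3$, and
  \[
    \rel(v,q)=\bigcup_{(q,q_1,q_2)\in\delta_v}\rel(v_1,q_1)\times\rel(v_2,q_2).
  \]
\end{itemize}
These unions need not be disjoint. Some gates of the root box are \emph{output
gates}. The union of their families is $\rel(C)$, the set of \emph{answers} of
the circuit $C$. We let $\rel^+(v,q)=\rel(v,q)\setminus\{\emptyset\}$, and write
$S|_v$ for the restriction of $S$ to the nodes below $v$. A ranking function for
$C$ must satisfy $\rel(v,q)\subseteq\DD$ for all gates.

\subparagraph*{Enumeration and problem statement.}
\emph{Ranked enumeration} must produce every answer exactly once, by
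nonincreasing score, and then signal the end. Each answer is written out as a
list of singletons. We use a word RAM whose words have $\Omega(\log n)$ bits and
can address all the memory in use. With words of $O(\log n)$ bits, this covers
any polynomial number of answers, as in~\cite{gms}. In particular, it covers all
answers of a fixed query with first-order variables.

\subparagraph*{Heaps.}
A \emph{heap} is a rooted tree whose nodes have keys, such that no child has a
larger key than its parent. It may be \emph{implicit}, i.e., given by a
procedure that lists the children of a node. We use these known facts:
\begin{itemize}
\item An array of $N$ keys can be turned into a binary heap in time $O(N)$. Two
  leftist heaps, which are binary, can be merged in time logarithmic in their
  total size without being modified~\cite{okasaki}.
\item There is a deterministic priority queue for $N$ word-sized integers with
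  time $O(\log\log N)$ per operation~\cite{thorup}. Keys of $O(1)$ words are
  handled by simulating a longer word.
\item The $k$ largest keys of a binary heap can be selected in time $O(k)$,
  given constant-time access to children~\cite{selection}.
\end{itemize}

\section{Heaps of Exits for Layered DNNFs}\label{sec:exits}

Fix a layered DNNF $C$ of width $m$ and a subset-monotone ranking function for
it. This section builds an index that ranks, for each gate, the places where its
assignments first split.

The \emph{exit} of a nonempty assignment $S$ is $S$ itself if $S$ mentions a
single node. Otherwise, it is the lowest box above all nodes mentioned by $S$,
which is a binary box. Accordingly, the \emph{exits of $C$} are its binary boxes
and the nonempty assignments listed in its leaves. We write $\bx(e)$ for the box
where the exit $e$ is located, and $E(v)$ for the set of exits located at or
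below $v$. Let $\rel(v,q,e)$ be the set of members of $\rel^+(v,q)$ whose exit
is $e$.

For a box $u$ at or below $v$, we define an $m\times m$ matrix $R(v,u)$. It is
$I$ if $u=v$ or if $u$ is the only child of $v$. If $v$ has children $v_1,v_2$,
then $R(v,v_1)[q,q_1]=1$ iff some $(q,q_1,q_2)\in\delta_v$ has
$\emptyset\in\rel(v_2,q_2)$, and symmetrically for $v_2$. For longer paths, we
multiply these matrices. By induction on the path, every $S$ that mentions only
nodes below $u$ satisfies
\begin{equation}\label{eq:reach}
  S\in\rel(v,q)\iff S\in\rel(u,p)\text{ for some $p$ with }R(v,u)[q,p]=1.
\end{equation}

An \emph{exit heap} of the gate $(v,q)$ is a heap with exactly one node for each
exit $e$ such that $\rel(v,q,e)\neq\emptyset$, ordered by the score of
$\best(\rel(v,q,e))$.

\begin{theorem}\label{thm:exits}
There is a function $c_m\geq1$ with $\sum_{t=0}^h c_m(t)\leq13(h+1)$ for all
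$h$, and there is an index for each box, such that:
\begin{enumerate}
\item The index of a box of level $t$ is computed in time $\poly(m)\cdot c_m(t)$
  from the box and the indexes of its descendants, which are not modified.
\item Every gate $(v,q)$ has an implicit exit heap. Its root, and the children
  of any given node, can be computed in time $\poly(m)$. Each exit $e$ is
  returned together with the matrix $R(v,\bx(e))$.
\end{enumerate}
\end{theorem}

We first present the persistent heap on which the proof relies
(Section~\ref{sec:stacks}). We then describe the index
(Section~\ref{sec:preproc}) and explain how to navigate it
(Section~\ref{sec:navigate}).

\subsection{Stamped Stacks}\label{sec:stacks}

A \emph{stamped stack} is a collection of keyed items with an integer
\emph{stamp}. An empty stack can be created with any stamp $s\geq0$. Pushing an
item on a stack of stamp $t-1$ produces a new stack of stamp $t$, and leaves the
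old one usable.

\begin{lemma}\label{lem:stack}
Stamped stacks can be implemented so that creation takes time $O(1)$ and a push
that produces stamp $t$ takes time $O((1+\nu(t))^2)$. The items of each stack
form a heap with at most four children per node, with constant-time access to
the root and to children.
\end{lemma}

\begin{proof}
Consider a stack of stamp $t>s$ that was obtained from an empty stack of stamp
$s$. Its \emph{base} is its earlier version of stamp $\max(s,t-2^{\nu(t)})$. Its
\emph{block} is the set of items pushed since the base. We store a pointer to
the base and a leftist heap on the block.

To compute these during a push, start with the new item and with the version of
stamp $t-1$. Then repeat the following $\nu(t)$ times, stopping early if the
current version is empty: merge in its block and move to its base. After $i$
iterations the current stamp is $\max(s,t-2^i)$, because $\nu(t-2^i)=i$ for
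$i<\nu(t)$. So we obtain the correct base and block. The block has at most
$2^{\nu(t)}$ items, so each merge takes time $O(1+\nu(t))$.

The blocks of the stack and of its successive bases partition the items. We
compare blocks by their largest keys, and arrange them in a linked list of
\emph{cells}. Each cell holds one \emph{main} block and at most one \emph{side}
block. We maintain three invariants:
\begin{enumerate}
\item The main blocks are nonincreasing along the list.
\item A side block is no larger than the main block of its cell.
\item In a nonempty stack of stamp $t$, no cell among the first $\nu(t)$ has a
  side block.
\end{enumerate}
Let $B$ be the new block and let $j=\nu(t)+1$. The base is empty or has a stamp
divisible by $2^j$. Hence no cell among the first $j$ of its list has a side
block. If this list has a $j$-th cell whose main block is at least $B$, we make
$B$ the side block of that cell. Otherwise, we insert a cell with main block $B$
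at its sorted position, which is at most $j$. In both cases the invariants hold,
and it suffices to copy at most $j$ cells.

Finally, we obtain the heap from the leftist heaps of the blocks. The root of
each main block receives up to two more children: the root of the side block of
its cell, and the root of the next main block. Invariants 1 and 2 give the heap
order.
\end{proof}

\subsection{Preprocessing Phase}\label{sec:preproc}

Set $b=m^2$ and $L=2^b$, so that $L$ is the number of $m\times m$ matrices. We
compute the index of a box $v$ of level $t$ in four steps.

\subparagraph*{First step: best assignments.}
We compute which gates of $v$ contain $\emptyset$, and the matrices from $v$ to
its children. For each $q$, we also compute $\best(\rel^+(v,q))$, and
$\best(\rel(v,q,e))$ for each exit $e$ located at $v$. This is immediate for
leaves and unary boxes. For a binary box, we have
\begin{equation}\label{eq:split}
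  \rel(v,q,v)=\bigcup_{(q,q_1,q_2)\in\delta_v}
  \rel^+(v_1,q_1)\times\rel^+(v_2,q_2).
\end{equation}
The family $\rel^+(v,q)$ is the union of this family and of the $\rel^+(v_i,p)$
with $R(v,v_i)[q,p]=1$. By Lemma~\ref{lem:product}, the step takes time
$\poly(m)$.

\subparagraph*{Second step: winners.}
A \emph{region} is a set $Z\subseteq E(z)$ together with the box $z$, called its
\emph{anchor}. A \emph{view} is a pair $(q,M)$ of an index $q\in[m]$ and an
$m\times m$ matrix. An exit $e\in Z$ is \emph{visible} in this view if the
family
\[
  \bigcup_{p\,:\,M[q,p]=1}\rel(z,p,e)
\]
is nonempty. Its \emph{key} is then the maximum score in this family, with ties
between exits broken by their memory addresses. The \emph{top} of $Z$ is its
visible exit of largest key, if there is one. By~\eqref{eq:reach} and the first
step, the key of $e$ can be computed from $M\cdot R(z,\bx(e))$ in time
$\poly(m)$.

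The \emph{summary} of $Z$ gives, for each $p\in[m]$, the top $e$ of $Z$ in the
view $(p,I)$ and the matrix $R(z,\bx(e))$, or records that there is no top.
Summaries have two properties.
\begin{itemize}
\item[(S1)] The top $e$ of $Z$ in any view $(q,M)$ occurs in the summary.
  Indeed, the key of an exit in this view is the largest of its keys in the
  views $(p,I)$ with $M[q,p]=1$. Thus we can find $e$ and $M\cdot R(z,\bx(e))$
  in time $\poly(m)$.
\item[(S2)] Let $Z'\subseteq Z$ be anchored at a box $z'$ at or below $z$.
  By~\eqref{eq:reach}, the view $(q,M)$ on $Z$ and the \emph{induced view}
  $(q,M\cdot R(z,z'))$ on $Z'$ give the same visibility and keys to the exits of
  $Z'$. Thus, by (S1), we can compute the summary of a union of regions from
  their summaries and the matrices to their anchors, in time $\poly(m)$ per
  region.
\end{itemize}
The region $E(v)$ consists of the at most $m$ exits located at $v$ and of the
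regions $E(v')$ for the children $v'$ of $v$. We compute its summary by (S2).
The at most $m$ exits in this summary are the \emph{winners} of $v$. For each
winner not located at $v$, we record the child $v'$ that leads to it. Such a
winner is the top of $E(v')$ in an induced view, so by (S1) it is also a winner
of $v'$.

\subparagraph*{Third step: short segments.}
Let $e$ be a winner of $v$, and let $v=v^0,v^1,\ldots,v^d=\bx(e)$ be the path
that leads to it. We have just seen that $e$ is a winner of every $v^i$. For
each $0\leq j\leq b$ with $2^j\leq d$, define the \emph{segment}
\[
  \seg(v,e,j)=E(v)\setminus E(v^{2^j}),
\]
anchored at $v$. We store its summary, the box $v^{2^j}$ and the matrix
$R(v,v^{2^j})$.

If $v$ is unary, then $\seg(v,e,0)$ is empty. If $v$ is binary, then it is
$\{v\}\uplus E(v')$ for the child $v'\neq v^1$. For $j>0$, we have
\begin{equation}\label{eq:halves}
  \seg(v,e,j)=\seg(v,e,j-1)\uplus\seg(v^{2^{j-1}},e,j-1).
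\end{equation}
There are at most $m(b+1)$ segments, so by (S2) the step takes time $\poly(m)$.

\subparagraph*{Fourth step: long paths.}
This step is performed only when $L$ divides $t$. For each winner $e$, with
$v^i$ and $d$ as above, and for \emph{each} view $(q,M)$, we define a stack
$\Sigma(v,e,q,M)$ of stamp $t/L$. If $d<L$, it is empty and is not stored.
Otherwise, we obtain it by pushing one item on
\[
  \Sigma\bigl(v^L,e,q,M\cdot R(v,v^L)\bigr).
\]
The item is the segment $\seg(v,e,b)$ with the view $(q,M)$. Its key is the key
of its top, or $-\infty$ if it has none.

Let $y=v^{L\lfloor d/L\rfloor}$. By induction, the items of $\Sigma(v,e,q,M)$
partition $E(v)\setminus E(y)$, and each carries the view induced by $(q,M)$.
With the stack we store $y$ and $M\cdot R(v,y)$. They are inherited from the
stack on which we pushed, or equal $v^L$ and $M\cdot R(v,v^L)$ if that stack was
empty.

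There are at most $m$ winners and $mL$ views. We keep the stacks of each winner
in an array indexed by views, which is allocated only when $d\geq L$. In
particular, nothing is done at level $0$.

\subparagraph*{Running time.}
By Lemma~\ref{lem:stack}, the four steps take time $\poly(m)\cdot c_m(t)$, where
\[
  c_m(t)=\begin{cases}
    L\,(1+\nu(t/L))^2&\text{if $t$ is a positive multiple of $L$,}\\
    1&\text{otherwise.}
  \end{cases}
\]
Among the positive integers $i\leq N$, at most $N/2^j$ have $\nu(i)=j$. Hence
\[
  \sum_{t=0}^h c_m(t)\leq h+1+L\cdot\frac hL\sum_{j\geq0}\frac{(1+j)^2}{2^j}
  =13h+1.
\]
Note that $L$ need not fit in a word, since $t\bmod L$ is given by the $b$ low
bits of $t$. This proves the first part of Theorem~\ref{thm:exits}.

\subsection{Navigating an Exit Heap}\label{sec:navigate}

Fix a gate $(v,q)$. A region anchored at $z$ is now always taken in the view
$(q,R(v,z))$, and is represented together with this matrix. By (S2), the keys
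are those of $E(v)$ in the view $(q,I)$, which give the order required of an
exit heap. A \emph{pool} is one of the following sets of exits:
\begin{enumerate}
\item[(a)] a single exit;
\item[(b)] a region $E(z)$;
\item[(c)] a stored segment;
\item[(d)] the union of the segments in the subtree of some node in the heap of
  a stack, represented by that node.
\end{enumerate}
By (S1), in time $\poly(m)$ we can find the top $e$ of a pool and the matrix
$R(v,\bx(e))$, or see that the pool has no visible exit. In case (d), it
suffices to inspect the segment at the node itself.

\begin{claim}\label{clm:pool}
Given a pool $P$ with top $e$, we can partition $P\setminus\{e\}$ into $O(m^2)$
pools in time $\poly(m)$.
\end{claim}

\begin{proof}
Case (a) is trivial.

In case (b), the exit $e$ is a winner of $z$ by (S1). Let $u=\bx(e)$, let $t$ be
the level of $z$, and let $d$ be the length of the path from $z$ to $u$. We
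cover $E(z)\setminus E(u)$ by following this path. The first
$r=\min(d,t\bmod L)$ steps are covered by at most $b$ segments, given by the
binary expansion of $r$. If $d-r\geq L$, we are now at a box $z'$ whose level is
a multiple of $L$. The root of the heap of $\Sigma(z',e,q,R(v,z'))$ is then a
single pool that covers the next $L\lfloor(d-r)/L\rfloor$ steps. In all cases
fewer than $L$ steps remain, and we cover them by at most $b$ segments. Each
segment and each stack stores the box where it ends, and gives us the matrix
from $v$ to that box. Last, $E(u)\setminus\{e\}$ consists of fewer than $m$
single exits and of the regions $E(u')$ for the children $u'$ of $u$.

In case (c), we apply~\eqref{eq:halves} at most $b$ times. Each time, we
continue in the half whose top is $e$ and set the other half aside. We reach a
segment of the form $\{z\}\uplus E(z')$. We set aside the part that does not
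contain $e$, and apply case (a) or (b) to the other.

In case (d), we set aside the at most four children of the node, and apply case
(c) to its own segment.
\end{proof}

The exit heap is now defined as follows. Its root is the top of the pool $E(v)$,
and it is empty if there is no such top. The children of the top of a pool are
the tops of the pools given by Claim~\ref{clm:pool}, where pools without a top
are dropped. Each node is represented by its pool. A child is taken from a
subset of its parent's pool, so the heap order holds. Since we use partitions,
every visible exit occurs exactly once. This completes the proof of
Theorem~\ref{thm:exits}.

\section{Ranked Enumeration for Layered DNNFs}\label{sec:enum}

We now pass from exits to whole answers. Together with Theorem~\ref{thm:exits},
the following statement gives Result~\ref{res:circuit}.

\begin{theorem}\label{thm:enum}
Let $C$ be a layered DNNF of width $m$, with a subset-monotone ranking function
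given by handles. Given the index of Theorem~\ref{thm:exits}, we can perform
ranked enumeration of $\rel(C)$ with delay $\poly(m)\cdot(1+|S|+\log(K+1))$,
where $S$ is the next answer and $K$ is the number of earlier answers. For
integer scores, $\log(K+1)$ can be replaced by $\log\log(K+4)$. The index is not
modified.
\end{theorem}

We encode answers as words and show how to complete a prefix optimally
(Section~\ref{sec:codes}). This yields a heap that contains all answers
(Section~\ref{sec:candidates}), which we explore in best-first order
(Section~\ref{sec:phase}).

\subsection{Codes and Their Completion}\label{sec:codes}

The \emph{code} of a nonempty assignment $S$ with exit $e$ is a word of exits.
If $S$ mentions a single node, then $\code(S)=e$. If $e$ is a binary box with
children $u_1,u_2$, then
\[
  \code(S)=e\cdot\code(S|_{u_1})\cdot\code(S|_{u_2}).
\]
This is the preorder listing of a full binary tree with one leaf per mentioned
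node, and each letter shows whether it is a leaf. Hence $\code(S)$ determines
$S$, its length is less than $2|S|$, and no code is a proper prefix of another.

Let $\Ans(\pi)$ be the set of nonempty answers whose code starts with $\pi$. A
proper prefix $\pi$ of the code of an answer determines a box $v$, its
\emph{slot}, such that the code of each $S\in\Ans(\pi)$ continues after $\pi$
with $\code(S|_v)$. We define the slot inductively below. At the same time, we
define families $\ctx(\pi,q)$ of assignments that mention no node below $v$,
such that
\begin{equation}\label{eq:ctx}
  \Ans(\pi)=\bigcup_{q\in[m]}\ctx(\pi,q)\times\rel^+(v,q).
\end{equation}
Selecting the answers $S$ for which $S|_v$ has exit $e$ then gives
\begin{equation}\label{eq:next}
  \Ans(\pi e)=\bigcup_{q\in[m]}\ctx(\pi,q)\times\rel(v,q,e).
\end{equation}

The slot of the empty prefix $\epsilon$ is the root box. We let
$\ctx(\epsilon,q)$ be $\{\emptyset\}$ for output gates, and the empty family for
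the others. Now suppose that $\pi$ has slot $v$ and that the next letter is a
binary box $u$ with children $u_1,u_2$. Let $D(p)$ be the union of the
$\ctx(\pi,q)$ with $R(v,u)[q,p]=1$. By~\eqref{eq:reach}, \eqref{eq:split}
and~\eqref{eq:next},
\[
  \Ans(\pi u)=\bigcup_{(p,p_1,p_2)\in\delta_u}
  D(p)\times\rel^+(u_1,p_1)\times\rel^+(u_2,p_2).
\]
The prefix $\pi u$ has slot $u_1$. A prefix $\pi'=\pi u\cdot\code(S_1)$ has slot
$u_2$, and $\Ans(\pi')$ consists of the $S\in\Ans(\pi u)$ with $S|_{u_1}=S_1$.
So~\eqref{eq:ctx} holds for these prefixes if we set
\begin{align}
  \ctx(\pi u,p_1)&=
  \bigcup_{\substack{p,p_2\,:\,(p,p_1,p_2)\in\delta_u,\\
    \rel^+(u_1,p_1)\neq\emptyset}}
  D(p)\times\rel^+(u_2,p_2),\label{eq:left}\\
  \ctx(\pi',p_2)&=
  \bigcup_{\substack{p,p_1\,:\,(p,p_1,p_2)\in\delta_u,\\
    S_1\in\rel(u_1,p_1),\ \rel^+(u_2,p_2)\neq\emptyset}}
  D(p)\times\{S_1\}.\label{eq:right}
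\end{align}
Every nonempty proper prefix has exactly one of these two forms, according to
whether the next letter is a left or a right child in the preorder listing.
Every member of these families is contained in an answer, and so belongs to
$\DD$.

We store a prefix as a persistent linked list, with its length. Each letter $e$
is stored with the matrix $R(v,\bx(e))$, where $v$ is the slot at which $e$ is
read.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwData{The slot $v$ of the current prefix $\pi$ (a global variable), and the
handles $c[q]=\best(\ctx(\pi,q))$.}
\KwResult{Appends $\code(S|_v)$ to $\pi$, where $S$ is the answer being built.
Returns a handle for $S|_v$ and the set $\{q\mid S|_v\in\rel(v,q)\}$.}
\eIf{the prescribed prefix is longer than $\pi$}{
  $(e,M)\gets$ its next letter, with its matrix\;
}{
  choose $q$ that maximizes $c[q]\otimes\best(\rel^+(v,q))$\;
  $(e,M)\gets$ the root of the exit heap of $(v,q)$, with its matrix\;
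}
record $(\pi,v,c,e)$, and set $\pi\gets\pi e$\;
\eIf{$\bx(e)$ is a leaf}{
  $h\gets$ a handle for $e$; \quad
  $\Gamma\gets\{p\mid e\in\rel(\bx(e),p)\}$\;
}{
  let $u_1,u_2$ be the children of the box $u=e$\;
  compute $c_1$ from $c$ and $M$ by~\eqref{eq:left}\;
  $(h_1,\Gamma_1)\gets\Walk(u_1,c_1)$\;
  compute $c_2$ from $c$, $M$, $h_1$ and $\Gamma_1$ by~\eqref{eq:right}\;
  $(h_2,\Gamma_2)\gets\Walk(u_2,c_2)$\;
  $h\gets h_1\otimes h_2$; \quad
  $\Gamma\gets\{p\mid(p,p_1,p_2)\in\delta_u
    \text{ for some }p_1\in\Gamma_1,\,p_2\in\Gamma_2\}$\;
}
\Return{$(h,\{q\mid M[q,p]=1\text{ for some }p\in\Gamma\})$}
\caption{The procedure $\Walk(v,c)$}\label{alg:walk}
\end{algorithm}

\begin{lemma}\label{lem:complete}
Given a stored prefix $\pi_0$ with $\Ans(\pi_0)\neq\emptyset$, we can compute an
answer $S$ of maximum score in $\Ans(\pi_0)$ in time $\poly(m)\cdot|S|$. Within
the same time we obtain every proper prefix $\pi$ of $\code(S)$, with its slot,
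its next letter, and the handles $\best(\ctx(\pi,q))$.
\end{lemma}

\begin{proof}
Run Algorithm~\ref{alg:walk} at the root box, with $\pi=\epsilon$ and with
$\pi_0$ as the prescribed prefix. The vectors $c_1$ and $c_2$ are obtained by
replacing unions by maxima and products by $\otimes$, which is correct by
Lemma~\ref{lem:product}. The returned sets are correct by~\eqref{eq:reach}.

We claim that $\Ans(\pi)$ always contains a best member of $\Ans(\pi_0)$. This
is clear while we read $\pi_0$. Afterwards, by~\eqref{eq:ctx}, the chosen $q$
attains the maximum score of $\Ans(\pi)$. For the root $e$ of its exit heap, the
family $\rel(v,q,e)$ contains a best member of $\rel^+(v,q)$.
By~\eqref{eq:next} and Lemma~\ref{lem:product}, the set $\Ans(\pi e)$ therefore
has the same maximum score as $\Ans(\pi)$.

At the end, $\pi$ is the code of the required answer. Each call appends one
letter and takes time $\poly(m)$, not counting its recursive calls.
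\end{proof}

We call this answer the \emph{completion} of $\pi_0$.

\subsection{The Heap of Candidates}\label{sec:candidates}

The union in~\eqref{eq:next} is not disjoint, and its terms have different
contexts. So no single exit heap ranks the letters that can follow $\pi$. We use
the $m$ exit heaps of the slot side by side, and detect repetitions locally.

A \emph{fork} is a pair $(\pi,f)$ of a proper prefix and a forbidden next
letter. The \emph{initial fork} has prefix $\epsilon$ and forbids nothing. A
fork is stored with its slot $v$ and the handles $\best(\ctx(\pi,q))$. Its
\emph{candidates} are the triples $(\pi,q,e)$ such that $e\neq f$ and
$\ctx(\pi,q)\times\rel(v,q,e)$ is nonempty. If $\sigma$ is the maximum score in
this product, then the \emph{priority} of the candidate is
\[
  (\sigma,\,-|\pi|,\,-q),
\]
ordered lexicographically.

Among the candidates with the same $\pi$ and $e$, the one of largest priority is
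\emph{real}, and the others are its \emph{copies}. The exit heap supplies the
whole matrix $R(v,\bx(e))$. So, from any one of these candidates, we can compute
the priorities of all of them, and decide whether it is real, in time
$\poly(m)$.

A real candidate $(\pi,q,e)$ \emph{represents} the completion $S$ of $\pi e$.
By~\eqref{eq:next}, we have $w(S)=\sigma$. The candidate \emph{opens} the forks
$(\pi',f')$ such that $\pi'f'$ is a prefix of $\code(S)$ and $|\pi'|>|\pi|$.

\begin{proposition}\label{prp:heap}
There is an implicit heap $H$, ordered by priority and with at most three
children per node, such that:
\begin{enumerate}
\item Each answer is represented by exactly one real node, and its score is the
  first component of the priority of that node.
\item Every other node is a copy of a real node of strictly larger priority.
  Each real node has fewer than $m$ copies.
\item The root, and the children of a copy, can be computed in time $\poly(m)$.
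  For a real node, its answer $S$ and its children can be computed in time
  $\poly(m)\cdot(1+|S|)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first build a forest of unbounded degree. Consider a fork $(\pi,f)$ with slot
$v$, and some $q$ with $\ctx(\pi,q)\neq\emptyset$. We arrange the candidates
$(\pi,q,e)$ as in the exit heap of $(v,q)$. If we meet $f$, we replace it by its
children. By subset-monotonicity, the result is heap-ordered by priority. The
roots obtained in this way, over all $q$, are the \emph{entries} of the fork.
They can be listed in time $\poly(m)$.

The roots of our forest are the entries of the initial fork. Each real candidate
receives, as further children, the entries of all forks that it opens. If
$(\pi,q,e)$ opens $(\pi',f')$, then $\Ans(\pi')\subseteq\Ans(\pi e)$ and
$|\pi'|>|\pi|$, so the heap order is preserved. If $\emptyset$ is an answer, we
add for it an isolated real node of priority $(w(\emptyset),0,0)$.

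For the first property, define the \emph{offspring} of a fork to be its real
candidates together with the offspring of the forks that they open. We show by
downward induction on $|\pi|$ that the offspring of $(\pi,f)$ represent exactly
the members of $\biguplus_{e\neq f}\Ans(\pi e)$, once each. By~\eqref{eq:next},
each $e\neq f$ with $\Ans(\pi e)\neq\emptyset$ has exactly one real candidate.
Let $S$ be its answer. As codes are prefix-free, the code of any other member of
$\Ans(\pi e)$ has a first position where it differs from $\code(S)$. Thus
\[
  \Ans(\pi e)=\{S\}\uplus\biguplus_{(\pi',f')}\ \biguplus_{e'\neq f'}
  \Ans(\pi'e'),
\]
where $(\pi',f')$ ranges over the forks opened by the candidate. The induction
hypothesis applies to these forks. Taking the initial fork proves the first
property.

The second property holds because all candidates of each fork that we reach
occur in the forest, and because candidates with the same $\pi$ and $e$ have
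distinct priorities. The time bounds for listing children follow from
Theorem~\ref{thm:exits} and Lemma~\ref{lem:complete}, since a real node opens
fewer than $2|S|$ forks.

It remains to reduce the degree. Whenever we list the children of a node, or the
roots of the forest, we arrange them in a binary heap stored in an array. This
takes linear time. In $H$, the children of a node are its at most two children
in the array that contains it, and the root of the array built from its own
children in the forest.
\end{proof}

\subsection{Enumeration Phase}\label{sec:phase}

We can now prove Theorem~\ref{thm:enum}. If $H$ is empty, there is no answer.
Otherwise, we insert its root in a priority queue. We then repeatedly extract a
node of maximum priority and insert its children. When the extracted node is
real, we append its answer to a buffer. Nodes are extracted by nonincreasing
priority, so the buffer receives all answers $S_1,\ldots,S_N$, once each and by
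nonincreasing score.

A copy is extracted after its real node. Hence $S_j$ is found within the first
$mj$ extractions, and there are at most $mN$ extractions in all. After $r$
extractions, the queue has at most $2r+1$ elements. Let $\lambda(s)$ be a
nondecreasing bound on the cost of an operation on a queue of size $s$, and put
\[
  g_j=P(m)\cdot\bigl(1+|S_j|+\lambda(3mj)\bigr)
\]
for a sufficiently large fixed polynomial $P$. By Proposition~\ref{prp:heap},
the answer $S_j$ reaches the buffer within $g_1+\cdots+g_j$ steps, and the
search ends within $g_1+\cdots+g_N$ steps.

Many copies may be extracted in a row, so we use the standard technique of
letting the search run ahead of the output (see, e.g.,~\cite{ck}). To produce
the $j$-th answer, we resume the search until $S_j$ is in the buffer, let it run
for $g_j$ more steps, and then output $S_j$. By induction, when we output $S_j$,
the search has either ended or run for at least $g_1+\cdots+g_j$ steps. So the
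wait for $S_{j+1}$ is at most $g_{j+1}$ steps, and its delay is $O(g_{j+1})$.
When we output $S_N$, the search has ended, and we can signal this at once.

A comparison-based queue has $\lambda(s)=O(\log s)$. With integer scores, a
priority fits in $O(1)$ words, so we can take $\lambda(s)=O(\log\log(s+4))$.
These two choices give the two bounds of Theorem~\ref{thm:enum}.

\section{Application to Monadic Second-Order Queries}\label{sec:mso}

We now apply these results to trees. Averaging the cost over the levels is
enough because an update will rebuild only a constant number of boxes on each
level.

\subparagraph*{Trees and automata.}
Our trees are rooted and labeled over a finite alphabet $\Lambda$. Each node may
have a left child and may have a right child. An \emph{automaton with variables
$X$} is a triple $A=(Q,\Delta,F)$, where $F\subseteq Q$ and
\[
  \Delta\subseteq(Q\cup\{\bot\})^2\times\Lambda\times2^X\times Q.
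\]
Its size is $|A|=|Q|+|\Delta|+|X|$. A \emph{run} on a tree $T$ and an assignment
$S$ is a map $\rho\colon T\to Q$ such that every node $a$, with label $\ell$ and
children $a_1,a_2$, satisfies
\[
  \bigl(\rho(a_1),\rho(a_2),\ell,\{x\mid\langle x:a\rangle\in S\},
  \rho(a)\bigr)\in\Delta.
\]
Here $\rho(a_i)$ stands for $\bot$ when the child is missing. The run is
\emph{accepting} if it maps the root into $F$, and $S$ is then an \emph{answer}.

Every MSO query, with free first-order or set variables, can be translated into
an automaton with the same answers~\cite{tw}. We call $A$ \emph{first-order} if,
on every tree, each answer has exactly one singleton per variable. A ranking
function is defined on all assignments to the nodes of the forest. If $A$ is
first-order, it need only be defined on those with at most one singleton per
variable, as in~\cite{abcm}.

\subparagraph*{Updates.}
We maintain a forest under the following operations:
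\begin{itemize}
\item \emph{relabel} a node;
\item \emph{reweight} a node;
\item \emph{cut} the edge between a node and its parent;
\item \emph{link} the root of a tree as a missing child of a node of another
  tree;
\item create or delete an isolated node.
\end{itemize}
When a node is reweighted or created, $w$ may be redefined on all assignments
that mention it, in any way that keeps $w$ subset-monotone. All other scores and
handles remain valid. An update ends any enumeration in progress. Inserting or
deleting a leaf, or moving a subtree, takes $O(1)$ of these operations. The same
holds for unranked trees in their first-child, next-sibling encoding.

\subparagraph*{Ranked enumeration under updates.}
Here is the formal version of Result~\ref{res:main}.

\begin{theorem}\label{thm:main}
Given an automaton $A$, a forest with $n$ nodes, and a subset-monotone ranking
function given by handles, we can build an index in time $\poly(|A|)\cdot n$,
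and maintain it in worst-case time $\poly(|A|)\cdot\log(n+2)$ per update, where
$n$ is the current size. Given the root of any tree of the forest, we can
perform ranked enumeration of the answers on this tree with delay
$\poly(|A|)\cdot(1+|S|+\log(K+1))$. For integer scores, $\log(K+1)$ can be
replaced by $\log\log(K+4)$.
\end{theorem}

We need the following compilation result. It applies the usual construction of a
circuit from an automaton~\cite{abmn} to Frederickson's topology
trees~\cite{topology}, and is proved in Appendix~\ref{apx:compile}.

\begin{proposition}\label{prp:compile}
There is an absolute constant $\gamma<1$ such that the following holds. For each
tree $T$ of the forest, we can build in time $\poly(|A|)\cdot|T|$ a layered DNNF
of width $|A|^3$ whose answers are those of $A$ on $T$. It has
$O(\gamma^t|T|)$ boxes of level $t$, and the ranking function is defined on the
assignments of all its gates. These circuits can be maintained in worst-case
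time $\poly(|A|)\cdot\log(n+2)$ per update. An update rebuilds $O(1)$ boxes per
level. Every other box keeps its entire subcircuit, and has no reweighted node
below it.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m=|A|^3$. We build the circuits and compute their indexes by
Theorem~\ref{thm:exits}. Since $c_m(t)\leq13(t+1)$, this takes time
\[
  \poly(m)\cdot n\sum_{t\geq0}\gamma^t(t+1)=\poly(|A|)\cdot n.
\]
After an update, the indexes of the boxes that were not rebuilt remain valid. We
compute the others bottom-up. The circuits have height $h=O(\log(n+2))$, so this
takes time
\[
  \poly(m)\sum_{t=0}^h c_m(t)=\poly(|A|)\cdot\log(n+2).
\]
We keep a pointer from the root of each tree to its root box. Enumeration is
then given by Theorem~\ref{thm:enum}.
\end{proof}

\subparagraph*{First-order variables.}
Next, we prove Result~\ref{res:fo}.

\begin{theorem}\label{thm:fo}
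Fix an MSO query with free first-order variables, and consider the index of
Theorem~\ref{thm:main}. On any tree of the forest:
\begin{enumerate}
\item Given $k\geq1$, we can compute $k$ best answers, unsorted, in time $O(k)$.
  If there are fewer than $k$ answers, we obtain all of them.
\item If scores are integers of absolute value $n^{O(1)}$, then for every fixed
  $\varepsilon>0$ we can perform ranked enumeration with constant delay after a
  start-up time of $O(n^\varepsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Answers have constant size. So the heap $H$ of Proposition~\ref{prp:heap} has
$n^{O(1)}$ nodes, and children are computed in constant time. We make $H$ binary
by sorting the children of each node and passing to the first-child,
next-sibling representation.

We store each node when it is first reached, and give it a serial number. Among
nodes of equal priority, we prefer the smaller serial number. Think of the nodes
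that are never reached as being numbered afterwards, parents before children.
All our comparisons then agree with one strict total order, for which $H$ is a
heap. In this order every copy comes after its real node, so the $j$-th real
node has rank at most $mj$.

For the first statement, we select the $mk$ largest nodes by heap
selection~\cite{selection}, or all nodes if there are fewer. We then keep the
$k$ largest real nodes among them, by linear-time selection.

For the second statement, let $B=\Theta(n^\varepsilon)$ be a power of two with
$B\geq2$. In round $i=0,1,\ldots$, we select the $2^iB$ largest nodes and sort
them. We then append to a buffer, in order, the answers of the real nodes that
were not selected in the previous round. We stop once $H$ is exhausted. A
priority and a serial number together have $O(\log n)$ bits, so radix sort in
base $B$ needs $O(1)$ passes. Round $i$ therefore takes time $O(2^iB)$.

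It follows that, for some constant $c$, the $j$-th answer is in the buffer after
$c(B+j)$ steps, and the process ends after $c(B+N)$ steps, where $N$ is the
number of answers. We perform $cB$ steps at start-up and $c$ steps before each
output.
\end{proof}

On a static tree, we take $\varepsilon=1$ and make the start-up part of the
preprocessing.

\subparagraph*{Lower bounds.}
Call an algorithm \emph{comparison-based} if it is deterministic and accesses
scores only through the three operations on handles. The usual reductions from
sorting show that both logarithms in Theorem~\ref{thm:main} are necessary for
such algorithms.

\begin{proposition}\label{prp:lower}
There is a fixed query with one free first-order variable such that every
comparison-based algorithm with preprocessing time $O(n)$ satisfies the
following.
\begin{enumerate}
\item If its delay is bounded by a nondecreasing function $f(K)$ that does not
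  depend on $n$, then $f(K)=\Omega(\log K)$.
\item If it supports relabelings, then its update time plus its time to produce
  the first answer is $\Omega(\log n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The query selects the nodes $x$ with a given label $\ell$. Take a tree with $n$
nodes labeled $\ell$, give its singletons distinct positive scores, and let
$w(\emptyset)=0$. With a single first-order variable, every ranking function is
subset-monotone. A complete enumeration sorts the scores in time $O(n+nf(n))$.
We can also sort them by repeating $n$ times the following: obtain the first
answer, and change the label of its node. Both claims follow, since sorting
needs $\Omega(n\log n)$ comparisons.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For subset-monotone functions given by handles, ranked enumeration on trees is
compatible with logarithmic-time updates, free set variables and
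nondeterministic automata. Up to polynomial factors in the automaton, an answer
costs its own size plus one operation on a priority queue whose size is linear
in the number of answers produced so far.

Several problems remain. Our scores depend only on the assignment, so we do not
cover the cost functions of~\cite{bgjr,gms}, where a run also pays at nodes that
the answer does not mention. The fourth preprocessing step uses the fact that
there are finitely many Boolean matrices, which fails for weighted matrices.
Next, for polynomially bounded integer scores, we do not know whether constant
delay is possible with logarithmic update and start-up times. Finally, the
memory used by an enumeration grows with its output, and it would be useful to
know how far it can be reduced.

\appendix

\section{Proof of Proposition~\ref{prp:compile}}\label{apx:compile}

\subparagraph*{Topology trees.}
A \emph{topology tree} of a tree $T$ of maximum degree three is a sequence of
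partitions of $T$ into connected \emph{clusters}. The clusters of level $0$ are
the single nodes, and the last level has the single cluster $T$. A cluster of
level $t>0$ is either a cluster of level $t-1$ or the union of two adjacent
ones, which are its \emph{children}. At most two edges leave any cluster with
more than one node.

We use the following result of Frederickson~\cite{topology}. A full analysis,
including the bound on the number of changes per level, is given
in~\cite[Sections~3.1--3.2 and Appendices~B.2--B.3]{ufo}.

\begin{theorem}[\cite{topology,ufo}]\label{thm:topology}
There is a constant $\gamma<1$ such that, for a forest of maximum degree three
with $n$ nodes, one can build in time $O(n)$ a topology tree of each tree $T$
with $O(\gamma^t|T|)$ clusters of level $t$. These can be maintained in
worst-case time $O(\log(n+2))$ per insertion or deletion of an edge. In each
update, only $O(1)$ clusters per level are created, are deleted, or have their
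descendants changed.
\end{theorem}

\subparagraph*{Building the circuit.}
We first remove from $A$, in polynomial time, the states that occur in no
accepting run on any tree. We then create one box per cluster.

The \emph{ports} of a cluster $Z$ are its topmost node and the nodes outside $Z$
whose parent is in $Z$. There are at most three ports. The box of $Z$ has one
gate for each map $\beta$ from its ports to $Q$, and is padded to width $|A|^3$
with empty gates. We ensure that $\rel(Z,\beta)$ is the set of assignments $S$
on $Z$ for which $\beta$ extends to a map on $Z$ and its ports that satisfies
the transition condition at every node of $Z$.

For a single node, these families are read off $\Delta$, and together contain at
most $|\Delta|$ assignments. For a cluster with one child, we use a unary box.
Now let $Z=Z_1\cup Z_2$, where the topmost node $a$ of $Z_2$ is a port of $Z_1$.
The ports of $Z$ are those of $Z_1$ and $Z_2$, except $a$. We let $\delta_Z$
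consist of the triples $(\beta,\beta_1,\beta_2)$ of maps that agree pairwise on
their common ports. The only node shared by $Z_1$ with its ports and $Z_2$ with
its ports is $a$. Hence valid maps for $Z_1$ and $Z_2$ combine into a valid map
for $Z$ exactly when they agree on $a$, and every valid map for $Z$ arises in
this way. This proves the invariant.

The only port of the cluster $T$ is the root of $T$. The output gates are those
that map it into $F$. So the answers of the circuit are those of $A$ on $T$.
Each box is built in time $\poly(|A|)$.

\subparagraph*{Domain of the ranking function.}
There is something to check only when $A$ is first-order. Let
$S\in\rel(Z,\beta)$. Every remaining state occurs in some accepting run. So we
can attach, at each port outside $Z$, a tree with an assignment and a run that
gives the state prescribed by $\beta$. We can then substitute the result for a
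subtree in an accepting run, at a node whose state is the one that $\beta$ gives
to the topmost node of $Z$. Thus $S$ is contained in an answer on some tree, and
has at most one singleton per variable.

\subparagraph*{Updates.}
For a cut or a link, we first update the topology trees by
Theorem~\ref{thm:topology}. We then rebuild, bottom-up, the boxes of the
clusters that were created or whose descendants changed, and of the clusters
that contain an endpoint of the edge. For a relabeling or a reweighting, we
rebuild the boxes of the clusters that contain the node. Creating or deleting an
isolated node affects a single box.

In all cases, we rebuild $O(1)$ boxes on each of $O(\log(n+2))$ levels. Every
other cluster keeps its descendants, labels and ports, and contains no
reweighted node. The same is true of its descendants, so its subcircuit is
unchanged. This proves Proposition~\ref{prp:compile}.

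\end{document}
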